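# A RANK CONDITION FOR THE KUHN-TUCKER MULTIPLIER RULE WITH DIFFERENTIABLE OR LIPSCHITZ CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## Introduction

When the constraint gradients of a nonlinear program are linearly dependent at a minimum, one can often recover multipliers by asking that the dependence persist at nearby points. Beltrami [1] did this for equality constraints. He combined Courant's penalty method with the lower semi-continuity of rank and made a point of avoiding the implicit function theorem. Suitable conditions for inequalities came later: constant rank [2], constant positive linear dependence [3], [4], its relaxed form [5], and constant rank of the subspace component [6]. All of these are stated for $C^1$ functions, and their proofs use the fact that independent gradients remain independent nearby.

In this paper we show that continuity of the gradients is not needed. Let the constraints be Lipschitz, or else merely differentiable, as they were for Kuhn and Tucker [7]. Suppose that every family of active constraints containing a fixed regular set of equalities is either regular at the minimum or has linearly dependent gradients *almost everywhere* near it. Then the multiplier rule holds for objectives of the same class, and the multipliers are limits of penalty quantities. In the Lipschitz case regularity is tested on Clarke's generalized Jacobian, and we also obtain an error bound of Hoffman's type [8], uniform over the right-hand sides that are solvable nearby.

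Section 2 states the rank condition and the error bounds. Section 3 gives a lemma of Sard's type which takes the place of semi-continuity of rank. In section 4 we prove the error bounds by following the solutions of a complementarity problem. The lemma shows that, for almost all data, these solutions never pivot into an irregular family. The multipliers are constructed in section 5. In section 6 we extend the condition of [6] to differentiable constraints and show that for $C^1$ constraints our condition is necessary for the uniform error bound. We also prove that a differentiable map of constant rank $r$ has an image of dimension at most $r$.

The closest earlier results are the following. When the whole system is regular, the rule is due to Halkin [9] for constraints differentiable at the minimum (see also [10]) and to Clarke [11] for Lipschitz constraints. Error bounds under rank conditions for smooth systems are in [5], [6] and [12]. The Lipschitz rank theorem of [13] imposes its hypothesis on the entire generalized Jacobian. Xu and Ye [14] allow Lipschitz inequalities with smooth equalities. They require dependence of subgradients chosen separately for each constraint, and their error bound assumes Clarke regular inequalities. Neither their condition nor ours contains the other. We borrow the idea of complementary pivoting from Lemke [15] and that of protecting a homotopy by a generic perturbation from [16].

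## 2. A Rank Condition

We minimize $f$ on $E^n$ subject to $g_j=0$ for $j\le s$ and $g_j\le 0$ for $s<j\le m$. The point under study is placed at the origin and inactive constraints are discarded, so that $g(0)=0$. Put
$$\Lambda=\{\lambda\in E^m \mid \lambda_j\ge 0 \text{ for } j>s\},$$
and let $y^+$ be the projection of $y$ on $\Lambda$. Thus $(\lambda,y)\le|\lambda|\,|y^+|$ for $\lambda\in\Lambda$. The feasible set with right-hand side $b$ is $\Omega(b)=\{x\mid (g(x)-b)^+=0\}$, and $\Omega=\Omega(0)$. Where $g$ is differentiable, $G(x)$ is the $n$ by $m$ matrix with columns $\nabla g_j(x)$. An index set used as a subscript selects components or columns.

A map is *pointwise Lipschitz* on an open set if
$$\limsup_{x'\to x}\frac{|g(x')-g(x)|}{|x'-x|}<\infty$$
at each point $x$ of the set. Differentiable maps and Lipschitz maps both have this property. A map which has it is continuous and, by Stepanov's theorem [17], differentiable almost everywhere. We treat two cases, each with its own compact convex set $\mathcal G$ of matrices.

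**(L)** $g$ is Lipschitz near $0$. Here $\mathcal G$ is the generalized Jacobian, the convex hull of all limits of $G(x)$ as $x\to0$.

**(D)** $g$ is pointwise Lipschitz near $0$ and differentiable at $0$. Here $\mathcal G=\{G(0)\}$.

Call a set $S$ of indices *regular* if $G\lambda\ne0$ for every $G\in\mathcal G$ and every non-zero $\lambda\in\Lambda$ supported in $S$. Subsets of regular sets are regular. Call $S$ *dependent* if the gradients $\nabla g_j(x)$, $j\in S$, are linearly dependent for almost every $x$ in some ball about $0$. Our hypothesis is

**(R)** There is a regular set $B$ of equality constraints, possibly empty, such that every set $S\supset B$ is regular or dependent.

**Theorem 1** Assume (R). In case (L) there are a constant $K$ and a ball $V$ about $0$ such that
$$\operatorname{dist}(p,\Omega(b))\le K\,|(g(p)-b)^+| \tag{1}$$
for all $p\in V$ and all $b$ for which $\Omega(b)$ meets $V$. In case (D) there is a constant $K$ such that, as $p\to0$,
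$$\operatorname{dist}(p,\Omega)\le K\,|g(p)^+|+o(|p|). \tag{2}$$

The proof is given in section 4. To illustrate (R), let $\varphi=x_2+|x_1|$ and take the constraints $\varphi\le0$, $-\varphi\le0$. Each is regular and the pair is dependent, so (R) holds. At points where $x_1=0$, however, subgradients chosen separately for the two constraints need not be dependent. The equalities $\varphi=0$, $|\varphi|=0$ also satisfy (R), although their generalized Jacobian contains matrices of rank two.

The last term in (2) cannot be dropped. The function $g=x_2^3/(x_2^2+x_1^4)$, with $g(0)=0$, is differentiable everywhere and $\nabla g(0)\neq0$. At $(t,t^3)$ its value is about $t^5$, while the distance to its zero set is $|t|^3$.

## 3. A Lemma on Maps of Deficient Rank

The usual rank theorem is false for differentiable maps. The curve
$$g(t)=(t+t^2\cos t^{-2},\ t^2\sin t^{-2}),\qquad g(0)=0,$$
has rank one at all points near $0$, but neither component is a function of the other on any interval about $0$. Nor can we apply Sard's theorem to $g$ itself, since Kaufman [18] has mapped a cube onto a square by a $C^1$ map of rank at most one. What survives is the standard case in which the dimension of the domain does not exceed that of the range.

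**Lemma 1** Let $\Phi$ be a pointwise Lipschitz map from an open set $W\subset E^d$ into $E^l$. Then $W$ is a countable union of Borel sets on each of which $\Phi$ is Lipschitz. If $d\le l$ and the derivative of $\Phi$ has rank less than $l$ almost everywhere, then $\Phi(W)$ has measure zero.

*Proof* Let $W_i$ consist of those $w$ for which $|\Phi(w')-\Phi(w)|\le i|w'-w|$ whenever $w'\in W$ and $|w'-w|<1/i$. These sets are closed in $W$ and cover it. Cutting $W_i$ into Borel pieces of diameter less than $1/i$ proves the first assertion, and also the second when $d<l$.

If $d=l$, extend $\Phi$ from one such piece to a Lipschitz map on $E^d$. The two derivatives agree at density points of the piece where both exist. Hence the Jacobian determinant of the extension vanishes almost everywhere on the piece, and its image is null by the area formula [17].

We use this in the following form.

**Lemma 2** Let $g$ be pointwise Lipschitz on an open set $U$, and let the gradients indexed by $T$ be linearly dependent almost everywhere in $U$. Let $\phi$ be a Lipschitz map of an open set $W\subset E^d$ into $E^n$, where $d\le|T|$, and suppose that $z+\phi(W)\subset U$ for $|z|<\eta$. Then $g_T(z+\phi(W))$ has measure zero in $E^{|T|}$ for almost every such $z$.

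*Proof* Outside a null Borel set $N\subset U$ the map $g$ is differentiable and $G_T$ has rank less than $|T|$. By Fubini's theorem, for almost every $z$ we have $z+\phi(w)\notin N$ for almost every $w$. For such $z$ the map $w\mapsto g_T(z+\phi(w))$ is pointwise Lipschitz. By the chain rule its derivative has rank less than $|T|$ almost everywhere, and Lemma 1 applies.

## 4. A Pivoting Argument

We first reduce to the case in which $B$ consists of all the equalities. Replace each equality $g_j=b_j$ with $j\notin B$ by the two inequalities $g_j\le b_j$ and $-g_j\le -b_j$. This changes neither $\Omega(b)$ nor $|(g-b)^+|$. A set containing both members of a pair is dependent. Any other set containing $B$ inherits regularity or dependence from the corresponding set of original constraints. Thus (R) is preserved, and in this section we take $B=\{1,\dots,s\}$.

Let $\Lambda_0$ be the set of $\lambda\in\Lambda$ for which $B\cup\operatorname{supp}\lambda$ is regular. It is a finite union of closed faces of $\Lambda$, and in general it is not convex. Let $\mathcal G_\epsilon$ be the closed $\epsilon$-neighborhood of $\mathcal G$ in the operator norm. The next lemma is the familiar construction of a pseudo-gradient field.

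**Lemma 3** There exist $\epsilon>0$ and a Lipschitz map $\sigma:E^m\to E^n$ with $\sigma(0)=0$ such that
$$(G\lambda,\sigma(\lambda))\le-|\lambda|^2\qquad\text{for all } G\in\mathcal G_\epsilon,\ \lambda\in\Lambda_0. \tag{3}$$

*Proof* If $\lambda\in\Lambda_0$ is a unit vector, the compact convex set $\mathcal G\lambda$ misses the origin. So there is a vector $h$ with $(G\lambda,h)<-1$ for all $G\in\mathcal G$, and this inequality persists under small changes of $\lambda$ and $G$. Cover the unit vectors of $\Lambda_0$ by finitely many of the resulting neighborhoods. Combine the corresponding vectors $h$ by smooth non-negative functions on the unit sphere, supported in these neighborhoods, whose sum is one on $\Lambda_0$. Then extend by positive homogeneity of degree one.

Fix any $\epsilon$ and $\sigma$ with the properties in Lemma 3. Let $K$ be a Lipschitz constant for $\sigma$, and let $L\ge1$ bound the norms of the matrices in $\mathcal G_\epsilon$. Choose an open ball $U$ about $0$ in which $g$ is pointwise Lipschitz, all the dependences asserted in (R) hold almost everywhere, and
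$$g(x)-g(a)=G^{t}(x-a)\qquad\text{for some } G\in\mathcal G_\epsilon \text{ depending on } x \text{ and } a. \tag{4}$$
In case (L) we require (4) for all $x,a\in U$. This is possible by the upper semi-continuity of the generalized Jacobian and the mean value theorem [11, section 2.6]. In case (D) we require it only for $a=0$. There we may take $G=G(0)+xe^t/|x|^2$, where $e=g(x)-G(0)^tx=o(|x|)$.

Finally, let $V$ be the open ball about $0$ of radius $\rho$, where $(6+4KL)\rho$ is less than the radius of $U$.

**Lemma 4** Let $p\in V$ and $a\in V\cap\Omega(b)$, with $a=0$ and $b=0$ in case (D). Then there is a $\lambda\in\Lambda_0$ with $|\lambda|\le L|p-a|$ such that the point $x=p+\sigma(\lambda)$ satisfies
$$x\in U\cap\Omega(b),\qquad (\lambda,g(x)-b)=0. \tag{5}$$

*Proof* We solve a perturbed problem and pass to the limit. Given $\delta>0$, take $\eta\in(0,\delta)$ so small that, with $\rho_0=(L+2)\eta$,
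$$(L+1)\eta<L\rho,\qquad \rho_0+L(\eta+K\rho_0)<\delta. \tag{6}$$
For $|z|<\eta$ put
$$x(t,\lambda)=z+a+t(p-a)+\sigma(\lambda).$$
This point lies in $U$ when $-1<t<2$ and $|\lambda|<4L\rho$.

Consider a pair of index sets $B\subset S\subset T$ with $S$ regular and $T$ not regular. Then $T$ is dependent by (R), and $|T|\ge|S|+1$. The set
$$W_S=\{(t,\lambda)\mid -1<t<2,\ |\lambda|<4L\rho,\ \operatorname{supp}\lambda\subset S\}$$
is open in a space of dimension $|S|+1$. There are finitely many such pairs, so by Lemma 2 we can fix $z$ for which all the sets $g_T(x(W_S))$ are null. We can then fix $c\in E^m$ with
$$|c_B-b_B|<\eta,\qquad b_j+\delta<c_j<b_j+2\delta\quad(j>s),$$
and such that
$$c_T\notin g_T(x(W_S))\qquad\text{for every such pair } S,T. \tag{7}$$

Let $D$ be the closed ball $|\lambda|\le3L\rho$ in $E^m$, and define on $[0,1]\times D$ the continuous map
$$H(t,\lambda)=\lambda-\big(\lambda+g(x(t,\lambda))-c\big)^+ .$$
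It vanishes exactly when $\lambda\in\Lambda$, $x(t,\lambda)\in\Omega(c)$, and $g_j(x(t,\lambda))=c_j$ for all $j\in B\cup\operatorname{supp}\lambda$. Let $Z$ be its zero set, and let $Z_0$ be the part of $Z$ where $\lambda\in\Lambda_0$. Both sets are compact.

*A bound on $Z_0$.* For $\lambda\in\Lambda$ we have $(\lambda,c-g(a))\ge-\eta|\lambda|$, because $g_B(a)=b_B$ and $g_j(a)<c_j$ for $j>s$. Combining this with (3) and (4) gives, for $\lambda\in\Lambda_0\cap D$ and $0\le t\le1$,
$$\big(\lambda,\,c-g(x(t,\lambda))\big)\ge|\lambda|^2-|\lambda|\big[(L+1)\eta+Lt|p-a|\big]. \tag{8}$$
The left side vanishes on $Z$. Therefore
$$|\lambda|\le(L+1)\eta+Lt|p-a|<3L\rho\qquad\text{on } Z_0. \tag{9}$$

*Isolation of $Z_0$.* Suppose that points $(t_\nu,\lambda_\nu)$ of $Z\setminus Z_0$ converge to a point $(t,\lambda)$ of $Z_0$. Passing to a subsequence, we may assume that $T=B\cup\operatorname{supp}\lambda_\nu$ does not depend on $\nu$. This set is not regular, and it contains the regular set $S=B\cup\operatorname{supp}\lambda$. Now $g_T(x(t_\nu,\lambda_\nu))=c_T$ for all $\nu$, so the same equation holds in the limit. Since $(t,\lambda)\in W_S$, this contradicts (7).

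Hence $Z_0$ and $Z\setminus Z_0$ are disjoint compact sets. By (9) there is a relatively open set $O\subset[0,1]\times\operatorname{int}D$ which contains $Z_0$ and whose closure misses $Z\setminus Z_0$. The map $H$ has no zero on the relative boundary of $O$. By homotopy invariance for varying domains [19], the Brouwer degree of $H(t,\cdot)$ at $0$ on the section $O_t$ is independent of $t$.

*The degree at $t=0$.* Let $D_0$ be the ball $|\lambda|\le\rho_0$. For $\lambda\in D_0$ and $j>s$, (4) and (6) give
$$\lambda_j+g_j(x(0,\lambda))-c_j\le\rho_0+L(\eta+K\rho_0)-\delta<0,$$
so that $H_j(0,\lambda)=\lambda_j$. Every zero of $H(0,\cdot)$ in $D_0$ is therefore supported in $B$ and belongs to the section of $Z_0$. Conversely, by (9) this section is interior to $D_0$. By excision, the degree on $O_0$ equals the degree on the interior of $D_0$.

Suppose that $\theta H(0,\lambda)+(1-\theta)\lambda=0$ with $|\lambda|=\rho_0$ and $0\le\theta\le1$. Then $\lambda_j=0$ for $j>s$, so $\lambda\in\Lambda_0$, and (8) gives
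$$(\lambda,H(0,\lambda))=\big(\lambda,c-g(x(0,\lambda))\big)\ge\rho_0\eta>0.$$
This is impossible. Hence $H(0,\cdot)$ is homotopic to the identity without zeros on the boundary of $D_0$, and the degree is one.

It follows that $Z_0$ contains a point $(1,\lambda)$. Now let $\delta\to0$, so that $z\to0$ and $c\to b$. By (9) a subsequence of these $\lambda$ converges to an element of $\Lambda_0$ of norm at most $L|p-a|$. Continuity of $g$ and $\sigma$ gives (5).

*Proof of Theorem 1* Take $\lambda$ and $x$ from Lemma 4. In case (L), apply (4) to the points $x$ and $p$. By (3) and (5),
$$|\lambda|^2\le-(G\lambda,\sigma(\lambda))=(\lambda,g(p)-g(x))=(\lambda,g(p)-b)\le|\lambda|\,|(g(p)-b)^+| .$$
Since $|x-p|\le K|\lambda|$, this proves (1).

In case (D) we have $|x|=O(|p|)$, so $g(x)-g(p)=G(0)^t\sigma(\lambda)+o(|p|)$. The same computation gives $|\lambda|\le|g(p)^+|+o(|p|)$, which proves (2).

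The pointwise Lipschitz property was used, apart from continuity, only to obtain (7). When all sets are regular, (7) is vacuous and continuity of $g$ near $0$ suffices, as in [9].

## 5. The Multiplier Rule

We return to the original constraints and obtain the multipliers from a penalty argument, as in [1]. In the next theorem $\partial$ denotes the limiting subdifferential. We use three of its properties for Lipschitz functions [20]: it contains the origin at a local minimum, its graph is closed, and $\partial(\phi+\psi)\subset\partial\phi+\partial\psi$.

**Theorem 2** Assume case (L) and condition (R). Let $f$ be Lipschitz near $0$ and have a local minimum on $\Omega$ there. Let $x_k$ minimize
$$f(x)+|x|^2+\tfrac k2|g(x)^+|^2$$
on a fixed, sufficiently small closed ball about $0$. Then $x_k\to0$ as $k\to\infty$, and the vectors $\lambda_k=k\,g(x_k)^+$ are bounded. Each of their limit points $\lambda\in\Lambda$ satisfies
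$$0\in\partial\big(f+(\lambda,g)\big)(0).$$

*Proof* By (1) and the minimality of $0$, we have $f(x)\ge f(0)-C|g(x)^+|$ on a small ball, for some constant $C$. Write $v_k=|g(x_k)^+|$. Comparison of $x_k$ with $0$ gives
$$|x_k|^2+\tfrac k2v_k^2\le Cv_k.$$
Hence $|\lambda_k|\le2C$ and $x_k\to0$.

The function $y\mapsto\frac k2|y^+|^2$ has gradient $ky^+$, which is Lipschitz. Since $g$ is also Lipschitz, $x_k$ is for large $k$ a local minimum of
$$f(x)+(\lambda_k,g(x))+|x|^2+C_k|x-x_k|^2$$
with a suitable constant $C_k$. Thus $-2x_k\in\partial(f+(\lambda_k,g))(x_k)$. By the sum rule, $-2x_k$ lies within $O(|\lambda_k-\lambda|)$ of $\partial(f+(\lambda,g))(x_k)$. Pass to the limit along a subsequence for which $\lambda_k\to\lambda$.

In case (D) the gradients at $x_k$ need not converge to those at $0$. We therefore change the localizing term and rescale. That penalty methods select the multiplier of least norm is familiar in the smooth case [21].

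**Theorem 3** Assume case (D) and condition (R), or more generally case (D) and the estimate (2). Let $f$ be continuous near $0$, differentiable at $0$, and have a local minimum on $\Omega$ there. Then there is a $\lambda\in\Lambda$ with
$$\nabla f(0)+\sum_j\lambda_j\nabla g_j(0)=0. \tag{10}$$
More precisely, given $\alpha>0$, let $x_k$ minimize
$$f_k(x)=f(x)+\alpha|x|+\tfrac k2|g(x)^+|^2$$
on a sufficiently small closed ball about $0$, depending only on $\alpha$ and the data. Then $k\,g(x_k)^+$ converges to a limit $\lambda^\alpha$ as $k\to\infty$. As $\alpha\to0$, $\lambda^\alpha$ converges to the solution of (10) in $\Lambda$ of least norm.

*Proof* Write $A=G(0)$, $u=\nabla f(0)$ and $C=K|u|$. Comparing $x$ with a feasible point supplied by (2), we find
$$f(x)\ge f(0)-C|g(x)^+|-o(|x|).$$
Choose the ball so that the last term is at most $\alpha|x|/2$. With $v_k=|g(x_k)^+|$, the inequality $f_k(x_k)\le f(0)$ gives
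$$\tfrac\alpha2|x_k|+\tfrac k2v_k^2\le Cv_k.$$
Hence $kv_k\le2C$ and $k|x_k|\le C^2/\alpha$.

The functions $h\mapsto k\,[f_k(h/k)-f(0)]$ converge uniformly on bounded sets to the convex function
$$q(h)=(u,h)+\alpha|h|+\tfrac12|(A^th)^+|^2 .$$
So every limit point $h$ of $kx_k$ minimizes $q$. Along the corresponding subsequence $k\,g(x_k)^+$ tends to $\lambda=(A^th)^+$. The conditions for a minimum of $q$ read
$$|u+A\lambda|\le\alpha,\qquad (u+A\lambda,h)=-\alpha|h| .$$
If $\mu\in\Lambda$ also satisfies $|u+A\mu|\le\alpha$, then $(\mu-\lambda,A^th)\ge0$, and so
$$(\mu,\lambda)\ge(\mu,A^th)\ge(\lambda,A^th)=|\lambda|^2 .$$
Thus $\lambda$ is the unique element $\lambda^\alpha$ of least norm in the closed convex set $\{\mu\in\Lambda\mid |u+A\mu|\le\alpha\}$, and the whole sequence converges to it.

Since $|\lambda^\alpha|\le2C$, limit points exist as $\alpha\to0$. Each solves (10), and its norm is no greater than that of any solution in $\Lambda$. This proves the theorem.

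Three examples show what the hypotheses exclude.

First, invariance of the rank of the full matrix $G$ is not enough when there are inequalities, contrary to what is asserted in Theorems 5 and 6 of [1]; this is known from [22]. Minimize $x$ on the line subject to $x\le0$ and $x^2\le0$. The rank is always one and no multipliers exist. The second constraint is neither regular nor dependent.

Second, regularity in case (L) cannot be tested on the gradients alone, without forming the convex hull. The gradient of $g=|x_2|+x_1^2$ has norm at least one wherever it exists. Yet the rule fails for $f=x_1$ subject to $g=0$.

Third, in case (D) continuity and differentiability almost everywhere cannot replace the pointwise Lipschitz property. Let $g$ be a continuous, strictly increasing function on the line with $g'=0$ almost everywhere, normalized so that $g(0)=g'(0)=0$. The equality $g=0$ is dependent, and the rule fails for $f=x$.

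## 6. The Scope of the Rank Condition

Suppose that there are only equalities. In case (D), condition (R) holds as soon as
$$\operatorname{rank}G(x)\le\operatorname{rank}G(0)\qquad\text{for almost every } x \text{ near } 0,$$
for we may let $B$ index a basis of the columns of $G(0)$. The Lagrange rule of [1] therefore holds for all differentiable constraints, and the rank may even drop at points arbitrarily near the minimum. In case (L) it suffices that some $r$ constraints form a regular set and that $\operatorname{rank}G\le r$ almost everywhere.

For $C^1$ constraints a dependence that holds almost everywhere holds everywhere. Enlarging $B$ to a basis of the equality gradients, we see that (R) is then exactly the relaxed condition of [5], which contains those of [2] and [3]. The weaker condition of [6] also extends.

**Theorem 4** Assume case (D). Let $I$ consist of the equalities and of those inequalities $j$ for which some $\lambda\in\Lambda$ has $G(0)\lambda=0$ and $\lambda_j>0$. If $\operatorname{rank}G_I(x)\le\operatorname{rank}G_I(0)$ for almost every $x$ near $0$, then (2) holds, and hence so does Theorem 3.

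*Proof* By adding such vectors $\lambda$ we obtain $\mu\in\Lambda$, supported in $I$, with $G(0)\mu=0$ and $\mu_j>0$ for every inequality $j\in I$. Form a new system in which all constraints in $I$ are equalities, and let $B\subset I$ index a basis of the columns of $G_I(0)$.

A set $S\supset B$ that contains a further index of $I$ is dependent. Any other $S\supset B$ is regular for the new system. Indeed, let $\lambda$ be supported in $S$, with $G(0)\lambda=0$ and $\lambda_j\ge0$ off $I$. Then $\lambda+\tau\mu\in\Lambda$ for large $\tau$, so this vector is supported in $I$. Hence $\lambda$ is supported in $B$ and must vanish. Thus (2) holds for the new system, whose feasible set lies in $\Omega$.

It remains to compare the two violations. For $y=G(0)^tp$ we have $(\mu,y)=0$, whence $\mu_jy_j\ge-|\mu|\,|y^+|$ for each inequality $j\in I$. Since $g(p)=y+o(|p|)$, the new violation is at most a constant times $|g(p)^+|$, plus $o(|p|)$.

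The next result shows that (R) is the exact condition for (1) in the smooth case.

**Theorem 5** If $g$ is $C^1$ near $0$, then (1) holds for some $K$ and $V$ if and only if (R) holds.

*Proof* Only the necessity of (R) remains to be shown. Let $a$ be interior to $V$ and let $S$ contain all the equalities. Put $b_j=g_j(a)$ for $j\in S$ and $b_j=g_j(a)+1$ otherwise. Let $v=G(a)\lambda$, where $\lambda\in\Lambda$ is supported in $S$. Points $x\in\Omega(b)$ satisfy $(v,x-a)\le o(|x-a|)$, so the distance from $a+\tau v$ to $\Omega(b)$ is at least $\tau|v|-o(\tau)$. Letting $\tau\downarrow0$ in (1) gives
$$|v|\le K\,|G_S(a)^tv| . \tag{11}$$

Take first for $S$ the set of equalities. Then (11) says that every non-zero singular value of $G_S(a)$ is at least $1/K$. By continuity the rank of $G_S$ is constant near $0$. Let $B$ index a basis of its columns at $0$. Near $0$ the other equality gradients are combinations of these with bounded coefficients.

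Now let $T\supset B$ fail to be regular. If $T$ contains another equality it is dependent. Otherwise, suppose that its gradients are independent at a sequence of points $a\to0$. At each such point let $\lambda$ minimize $|G(a)\lambda|$ among the unit vectors of $\Lambda$ supported in $T$. The minimum $\beta$ is positive, and it tends to zero because $T$ is not regular.

Put $v=G(a)\lambda$ and $T'=B\cup\operatorname{supp}\lambda$. No sign restriction is binding in $T'$, so $G_{T'}(a)^tv=\beta^2\lambda_{T'}$. Apply (11) with $S$ the union of $T'$ and the equalities. We obtain $\beta\le C\beta^2$ with $C$ fixed, a contradiction.

Lemma 4 also recovers the conclusion of the rank theorem that concerns the dimension of the image.

**Theorem 6** Let $g$ be a pointwise Lipschitz map from an open set $W\subset E^n$ into $E^m$, with $\operatorname{rank}G\le r$ almost everywhere. Let $W_r$ be the set where $g$ is differentiable with rank exactly $r$. Then $g(W_r)$ is contained in a countable union of Lipschitz images of subsets of $E^r$. In particular, the image of a differentiable map of constant rank $r$ has Hausdorff dimension at most $r$.

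*Proof* Fix $x^0\in W_r$ and consider the equalities $g=g(x^0)$, with $x^0$ in the role of the origin. We are in case (D), and (R) holds with $|B|=r$. After the reduction of section 4, no set larger than $B$ is regular, so $\Lambda_0$ consists of the vectors supported in $B$.

Choose an $n$ by $r$ matrix $M$ with rational entries such that $(G_B(x^0)y,My)\le-2|y|^2$ for all $y\in E^r$. Then $\sigma(\lambda)=M\lambda_B$ satisfies (3) for small $\epsilon$. Apply Lemma 4 to a point $p$ near $x^0$ with rational coordinates. It gives $g(x^0)=g(p+My)$ for some $y\in E^r$.

There are only countably many pairs $(p,M)$. For each of them the map $y\mapsto g(p+My)$ is pointwise Lipschitz on an open subset of $E^r$, and the first assertion of Lemma 1 completes the proof.

Kaufman's example shows that the points of lower rank cannot be added to $W_r$, even for $C^1$ maps.

To sum up, the multiplier rule holds for differentiable and for Lipschitz constraints under condition (R), which asks for linear dependence only almost everywhere and for regularity only at the minimum. In the Lipschitz case our argument needs the convexity of $\mathcal G$. We have not decided whether Theorem 1 remains true when regularity is understood in the weaker sense given by limiting subgradients.
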